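# Nearly Space-Optimal Unsupervised Feature Selection on Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

High-dimensional data often arrive as a stream, and their features must be ranked in one pass. Huang, Yoo and Kasiviswanathan compute ridge-regression feature weights from a Frequent Directions sketch and bound their distance from the offline weights. We give a randomized algorithm that uses the same order of memory and is considerably more accurate. With $m$ features, its error bound for each weight is smaller by a factor $\sqrt m$, up to logarithms, than the worst-case error of their algorithm. Suppose the data have relative tail energy $\rho$ and relative spectral gap $\gamma$ at rank $k$. We show that the one-pass space complexity of computing the weights to relative error $\epsilon$ is
$$\tilde\Theta\Big(\min\Big\{m^2,\ mk+\frac{\rho}{\epsilon}\Big(m+\frac{\sqrt{m\rho}}{\gamma}\Big)\Big\}\Big).$$
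By comparison, the Frequent Directions guarantee requires space $m\rho/(\epsilon\gamma)$ already for $k=1$.

## 1. INTRODUCTION

Feature selection reduces the dimension of a dataset while keeping its coordinates interpretable. When there are no labels, one can regress a spectral embedding of the data on the features and rank the features by their coefficients [5]. Doing this exactly on a stream takes memory quadratic in the number $m$ of features.

Huang, Yoo and Kasiviswanathan [11] run the regression on an $m\times\ell$ *Frequent Directions* sketch [14]. Their main theorem [11, Theorem 3.1] compares the resulting weights $\tilde{\mathbf w}$ with the offline weights $\mathbf w$. It needs all $m$ eigenvalues of the covariance matrix to be distinct, and it needs $\ell$ to scale as $\sqrt m/L^2$, where $L$ is the smallest gap anywhere in the spectrum. Its error bound has one term decaying as $(\ell-k)^{-1/2}$ and another that does not decay with $\ell$.

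The best guarantee we know of from the literature combines the covariance bound of Ghashami *et al.* [9] with the Davis–Kahan theorem [8]. It gives error proportional to $T/((\ell-k)g)$. Here $T$ is the energy outside the top $k$ directions, and $g$ is the smallest gap among the top $k+1$ eigenvalues. The algorithm of [11] can really incur this error (Proposition 3.2), so further progress needs a different sketch.

**Our Techniques.** Frequent Directions discards a matrix of small norm, but that matrix can be aligned with the leading eigenvectors. We also store about $m\ell$ random entries of a randomly rotated covariance matrix, and we use them to estimate the discarded part without bias. Along any fixed pair of directions, the remaining error is about $\sqrt m$ times smaller. Following Chen *et al.* [6] and Cheng *et al.* [7], we leave the estimate unsymmetrized. A moment bound then carries the $\sqrt m$ gain through every order of the perturbation series.

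Our contributions are as follows.

(a) In $O(m\ell)$ space, every weight is approximated with error $\tilde O\big(T/((\ell-k)g\sqrt m)\big)$ times the scale of the weights (Theorem 3.1). The theorem involves no condition number, no incoherence assumption and no gaps within the tail.

(b) The space bound in the abstract follows (Corollary 3.7). For constant $k,\rho,\epsilon$, gaps as small as $\gamma=m^{-1/2}$ are handled in $\tilde O(m)$ space, where the previous bound was $m^{3/2}$.

(c) Every term of this space bound is necessary for all one-pass randomized algorithms (Theorem 5.1).

Unlike the guarantee of [11], ours is probabilistic. It assumes that the stream, whose order is arbitrary, does not depend on the algorithm's random choices.

## 2. PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. The standard basis vectors are $\mathbf e_i$. The transpose $\top$ does not conjugate. A tilde on $O$ or $\Theta$ hides logarithmic factors.

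We assume that $m$ is a power of two, which can be arranged by adding zero features. Let $H$ be the orthogonal $m\times m$ Walsh–Hadamard matrix, whose entries are $\pm m^{-1/2}$. We use three standard facts about random signs.

**THEOREM 2.1** (see [21]). *Let $\xi_1,\dots,\xi_m$ be independent uniform signs.*

1. *For $\mathbf x\in\mathbb R^m$ and $\nu>0$, $\Pr[|\sum_i\xi_ix_i|>\sqrt{2\nu}\|\mathbf x\|]\le2e^{-\nu}$.*
2. *For $\mathbf x\in\mathbb C^m$ and even $p\ge2$, $\mathbb E|\sum_i\xi_ix_i|^p\le p^{p/2}\|\mathbf x\|^p$.*
3. *There is a universal $c_0\in(0,1]$ such that the entries of any $b\times b$ zero-one matrix can be given signs that make its spectral norm at most $\sqrt b/c_0$.*

The first two are the Hoeffding and Khintchine inequalities. The third follows by applying [21, Theorem 4.4.5] to random signs.

We also use the contour formula for spectral projectors [13]. Suppose a circle avoids the spectrum of a matrix $M$ and encloses exactly one eigenvalue $\lambda$, which is simple. Let $\mathbf x,\mathbf x'$ be right and left eigenvectors for $\lambda$, and let $P=\mathbf x\mathbf x'^\top/(\mathbf x'^\top\mathbf x)$. Then for every polynomial $q$,
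$$\frac1{2\pi\mathrm i}\oint q(z)(zI-M)^{-1}dz=q(\lambda)P.\tag{1}$$

## 3. FEATURE SELECTION ON STREAMS

### 3.1 Problem Formulation

Batches $Y_1,Y_2,\dots$ of unit columns in $\mathbb R^m$ arrive in turn. Fix a timestep $t$ and let $A=\sum_{s\le t}Y_sY_s^\top$. Let its eigenvalues be $\lambda_1\ge\dots\ge\lambda_m$, with orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_m$.

For a rank $k$ and a ridge parameter $\alpha\ge0$, the offline weights [11, Equation (4) and Lemma 3.3] are
$$w_i=\max_{h\le k}f(\lambda_h)|u_{h,i}|,\qquad f(\lambda)=\frac{\sqrt\lambda}{\lambda+\alpha}.$$
Let $1\le k<\ell\le m$, and define
$$T=\sum_{j>k}\lambda_j,\qquad \Delta=\frac T{\ell-k},\qquad g=\min_{h\le k}(\lambda_h-\lambda_{h+1}),\qquad \phi=\max_{h\le k}f(\lambda_h).$$
We assume $g>0$, so that $\mathbf w$ is well defined. Note that $g\le\lambda_k$ and $\|\mathbf w\|_\infty\le\phi\le\|\mathbf w\|$. Since $|d\ln f/d\ln\lambda|\le1/2$, we have
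$$f(\lambda)^2/f(\lambda')^2\le\max\{\lambda/\lambda',\lambda'/\lambda\}.\tag{2}$$

### 3.2 Motivation: The Limits of Frequent Directions

The algorithm of [11] keeps $B\in\mathbb R^{m\times\ell}$, initially zero. On a batch $Y_s$, it finds the $\ell$th eigenvalue $\delta_s$ of $BB^\top+Y_sY_s^\top$. It then replaces $BB^\top$ by the positive part of $BB^\top+Y_sY_s^\top-\delta_sI$. Its output $\tilde{\mathbf w}$ is the weight vector of $BB^\top$.

Put $E=A-BB^\top$. The next lemma is the usual analysis of this sketch [9, 15].

**LEMMA 3.1.** $\|E\|\le\Delta$ *and* $\|E\|_F\le\sqrt\ell\,\Delta$.

*Proof.* The matrix discarded at step $s$ is positive semidefinite, with norm at most $\delta_s$ and trace at least $\ell\delta_s$. Let $\sigma=\sum_s\delta_s$. Then $0\preceq E\preceq A$ and $\|E\|\le\sigma$, so
$$\ell\sigma\le\operatorname{tr}E=\sum_j\mathbf u_j^\top E\mathbf u_j\le k\sigma+T.$$
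Hence $\sigma\le\Delta$ and $\operatorname{tr}E\le\ell\Delta$. Finally, $\|E\|_F^2\le\|E\|\operatorname{tr}E$. ∎

When $\Delta\le g/4$, the Weyl and Davis–Kahan inequalities give $\|\tilde{\mathbf w}-\mathbf w\|_\infty=O(\phi\Delta/g)$ and $\|\tilde{\mathbf w}-\mathbf w\|=O(\sqrt k\,\phi\Delta/g)$. The rate $\Delta/g$ is attained in every dimension.

**PROPOSITION 3.2.** *Let $k=1$ and $3\le\ell<m$, and let $1\le D\le\ell/2$ be an integer. There is a stream with $T\le2\ell$ and $g=\sqrt{D^2+1}$ on which*
$$\|\tilde{\mathbf w}-\mathbf w\|_\infty\ge\frac{\phi}{2g}\ge\frac{\phi T}{4\ell g}.$$

*Proof.* The first batch is $(\mathbf e_1+\mathbf e_2)/\sqrt2,\mathbf e_3,\dots,\mathbf e_{\ell+1}$, after which $B=0$. The second batch has $\ell$ copies of $\mathbf e_1$ and $\ell-D$ copies of $\mathbf e_2$. Thus $\tilde w_2=0$.

The top two eigenvalues of $A$ are those of its block
$$\begin{pmatrix}\ell+\frac12&\frac12\\ \frac12&\ell-D+\frac12\end{pmatrix}.$$
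Their gap is $\sqrt{D^2+1}$. The angle $\vartheta$ between $\mathbf u_1$ and $\mathbf e_1$ satisfies $|\sin2\vartheta|=1/g$, so $w_2\ge\phi/(2g)$. Also $T\le\operatorname{tr}A-\ell\le2\ell$. ∎

### 3.3 Residual Sampling for Feature Weighting

**Algorithm 1: ResidualFeatWeight**

*Initialization.*

1. Let $Q_1$ and $Q_2$ be independent copies of $H\operatorname{diag}(\xi_1,\dots,\xi_m)$.
2. Put each *ordered* pair $(a,b)\in[m]^2$ into a set $\Omega$ independently with probability $\ell/m$. Set $B=0$, and set $c_{ab}=0$ for $(a,b)\in\Omega$.

*On each batch.*

3. Update $B$ as in Section 3.2.
4. For each new column $\mathbf y$ and each $(a,b)\in\Omega$, add $(Q_1\mathbf y)_a(Q_2\mathbf y)_b$ to $c_{ab}$.

*To report the weights.*

5. Let $F_{ab}=\frac m\ell\big(c_{ab}-(Q_1BB^\top Q_2^\top)_{ab}\big)$ on $\Omega$, and let $F_{ab}=0$ elsewhere. Define, implicitly, $\hat A=BB^\top+Q_1^\top FQ_2$.
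6. Find the $k$ eigenvalues $\hat\lambda_1,\dots,\hat\lambda_k$ of $\hat A$ of largest modulus, with right and left eigenvectors $\mathbf x_h,\mathbf x_h'$. Return zero unless these eigenvalues are simple and positive.
7. Return $\hat w_i=\max_{h\le k}f(\hat\lambda_h)\sqrt{|x_{h,i}\,x'_{h,i}/(\mathbf x_h'^\top\mathbf x_h)|}$ for each $i$.

The square-root estimator in Step 7 is due to Cheng *et al.* [7, Equation (11)].

The set $\Omega$ has expected size $m\ell$, and its size exceeds $2m\ell$ with probability at most $e^{-m\ell/3}$. So the algorithm stores $O(m\ell)$ words, and Step 4 takes $O(m\ell+m\log m)$ time per point. Forming $F$ takes $O(m\ell^2+m\ell\log m)$ time. A product with $\hat A$ or $\hat A^\top$ takes $O(m\ell+m\log m)$ time, so Step 6 can be done by subspace iteration in the same space.

#### 3.3.1 Theoretical Comparison (Bounding $\hat{\mathbf w}-\mathbf w$)

Fix a failure probability $\delta\in(0,1)$, and define
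$$\nu=\Big\lceil3\ln\frac{2m}\delta\Big\rceil,\qquad \omega=2\nu\Delta,\qquad \tau=\frac{16\nu^{5/2}\Delta}{\sqrt m},\qquad R^2=\frac1{g^2}+\sum_{j>k}\frac1{(\lambda_k-\lambda_j)^2}.$$
Then $e^{-\nu}\le\delta/(8m^3)$. If $\Delta=0$, then $\hat A=A$ and the output is exact. So in what follows we assume
$$0<\tau R\le1/100.\tag{3}$$
Write $N=\hat A-A$ and $G(z)=(zI-A)^{-1}$.

**Bounding the noise.** Let $E'=Q_1EQ_2^\top$. Since $c_{ab}=(Q_1AQ_2^\top)_{ab}$, we have
$$N=Q_1^\top WQ_2,\qquad W_{ab}=\Big(\frac m\ell\mathbf 1[(a,b)\in\Omega]-1\Big)E'_{ab}.$$
Let $\mathcal E$ be the event, determined by $Q_1$ and $Q_2$, that
$$\max_j\|Q_1\mathbf u_j\|_\infty\le\sqrt{2\nu/m}\qquad\text{and}\qquad\|E'\|_\infty\le2\nu\|E\|_F/m.$$
To bound its probability, apply Theorem 2.1(1) to the entries of the vectors $Q_1\mathbf u_j$ and of the matrix $Q_1E$. When these bounds hold, each row of $Q_1E$ has norm at most $\sqrt{2\nu/m}\|E\|_F$. Then apply the same inequality to these rows with $Q_2$. This gives $\Pr[\mathcal E^c]\le6m^2e^{-\nu}\le3\delta/8$.

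Condition on any $Q_1,Q_2$ in $\mathcal E$. The entries of $W$ are then independent, and Lemma 3.1 gives
$$\mathbb EW_{ab}=0,\qquad|W_{ab}|\le\omega,\qquad\mathbb EW_{ab}^2\le\omega^2/m.\tag{4}$$

The next lemma is where asymmetry is used. It extends the moment bounds of [6] for powers of the noise by allowing an arbitrary matrix between the noise factors.

**LEMMA 3.3.** *Let $W$ be a real $m\times m$ matrix with independent entries satisfying (4). Let every column of $M\in\mathbb C^{m\times m}$ have norm at most $\mu$. For $\mathbf x,\mathbf y\in\mathbb C^m$, $n\ge1$ and even $p\ge2$,*
$$\mathbb E|\mathbf x^\top(WM)^{n-1}W\mathbf y|^p\le\big((pn\omega)^n\mu^{n-1}\|\mathbf x\|_\infty\|\mathbf y\|\big)^p.$$

*Proof.* Expand the product of $p/2$ copies of
$$\sum x_{a_1}W_{a_1b_1}M_{b_1a_2}W_{a_2b_2}\cdots W_{a_nb_n}y_{b_n}$$
with $p/2$ copies of its conjugate. Each term has $pn$ positions occupied by entries of $W$. Partition these positions according to the ordered pair $(a,b)$ they carry. A term has expectation zero if some part is a singleton.

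Fix a partition into $v$ parts, each of size at least two. By (4), the expected product of the entries of $W$ has modulus at most $\omega^{pn}m^{-v}$. Bound the $p$ entries of $\mathbf x$ by $\|\mathbf x\|_\infty$, and replace the remaining factors by their moduli. We may now sum freely over one row index $a$ and one column index $b$ for each part.

Fix all the row indices, which can be done in $m^v$ ways. A position with column index $b$ is followed by exactly one factor. That factor is the $b$th entry either of $\mathbf y$ or of a now fixed column of $M$. The sum over column indices therefore factorizes over the parts.

A part of size $s\ge2$ contributes a sum of the form $\sum_b\prod_{i=1}^s|z_{i,b}|$. By Cauchy–Schwarz this is at most $\prod_i\|\mathbf z_i\|$. The product over all parts is thus at most $\mu^{p(n-1)}\|\mathbf y\|^p$. The factors $m^v$ and $m^{-v}$ cancel, and there are at most $(pn)^{pn}$ partitions. ∎

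For $z$ outside the spectrum of $A$, apply the lemma with $M=Q_2G(z)Q_1^\top$ and the vectors $Q_1\mathbf x$ and $Q_2\mathbf y$. On $\mathcal E$, column $a$ of $M$ has squared norm
$$\sum_j\frac{(Q_1\mathbf u_j)_a^2}{|z-\lambda_j|^2}\le\frac{2\nu}m\|G(z)\|_F^2.$$
Theorem 2.1(2) gives $\mathbb E\|Q_1\mathbf x\|_\infty^p\le m(p/m)^{p/2}\|\mathbf x\|^p$. Also $\tau=4\nu\omega\sqrt{4\nu/m}$. So for deterministic $z,\mathbf x,\mathbf y$, and whenever $pn\le4\nu$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}|\mathbf x^\top(NG)^{n-1}N\mathbf y|^p\big]\le m\big(\tau^n\|G\|_F^{n-1}\|\mathbf x\|\|\mathbf y\|\big)^p.\tag{5}$$

**Locating the eigenvalues.** Define
$$\mathcal D=\{z\in\mathbb C:\ |z|\ge\lambda_k-g/2,\ \ |z-\lambda_h|\ge g/4\text{ for all }h\le k\}.$$
Let $\mathcal D^+$ be the set of points within distance $g/8$ of $\mathcal D$, and take $z\in\mathcal D^+$.

For $j>k$ we have $|z-\lambda_j|\ge\frac38(\lambda_k-\lambda_j)$. The top $k$ eigenvalues are at distance at least $g/8$ from $z$ and at least $g$ from one another. Summing on each side of $\operatorname{Re}z$ gives $\sum_{j\le k}|z-\lambda_j|^{-2}\le2(64+\pi^2/6)/g^2$. Hence $\|G(z)\|_F\le12R$, and (3) gives
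$$\tau\|G(z)\|_F\le1/8\qquad(z\in\mathcal D^+).\tag{6}$$

**PROPOSITION 3.4.** *The following holds on $\mathcal E$, except on an event of probability at most $\delta/32$. For all $z\in\mathcal D$ and $n\ge\nu$, we have $\|(NG(z))^n\|\le2^{-n}$. Consequently, each disc $|z-\lambda_h|<g/4$ with $h\le k$ contains exactly one eigenvalue $\hat\lambda_h$ of $\hat A$. It is simple and positive, and the remaining eigenvalues have modulus below $\lambda_k-g/2$.*

*Proof.* Let $\nu\le n\le2\nu$. Apply (5) with $p=2$, $\mathbf x=\mathbf e_a$ and $\mathbf y=G\mathbf e_b$, and sum over $a,b$. On $\mathcal D^+$ this yields
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|(NG)^n\|_F^2\big]\le m^2(\tau\|G\|_F)^{2n}\le m^2\,8^{4-2n}\tau^4\|G\|_F^4.$$
Every eigenvalue of $A$ is at distance at least $g/8$ from $\mathcal D^+$. Integrating with respect to area therefore gives
$$\int_{\mathcal D^+}\|G\|_F^4\le m\sum_j\int_{|z-\lambda_j|\ge g/8}|z-\lambda_j|^{-4}=\frac{64\pi m^2}{g^2}.$$
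The entries of $(NG(z))^n$ are holomorphic near $\mathcal D^+$. So at each point of $\mathcal D$, the value of $\|(NG)^n\|_F^2$ is at most its average over the surrounding disc of radius $g/8$. Using $\tau/g\le1/100$, we get
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{\mathcal D}\|(NG)^n\|_F^2\Big]\le m^4(8\tau/g)^4\,8^{4-2n}\le m^48^{-2n}.$$
By Markov's inequality, the probability that $\mathcal E$ holds and the claimed norm bound fails for some $n\in[\nu,2\nu]$ is at most $2m^416^{-\nu}\le\delta/32$. Every larger $n$ is a sum of integers from this range, so submultiplicativity gives the bound for all $n\ge\nu$.

It follows that $zI-A-sN=(I-sNG)(zI-A)$ is invertible for all $z\in\mathcal D$ and $s\in[0,1]$. The complement of $\mathcal D$ consists of $k+1$ disjoint open discs. By continuity in $s$, each disc contains equally many eigenvalues of $A$ and of $\hat A$, counted with multiplicity. Since $\hat A$ is real, the single eigenvalue in each small disc is real. ∎

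**Bounding the resolvent.** For $h\le k$, let $\mathcal C_h\subset\mathcal D$ be the circle $|z-\lambda_h|=g/4$. For real $\mathbf x$, define
$$\|\mathbf x\|_{(h)}^2=\sum_j\frac{(\mathbf u_j^\top\mathbf x)^2}{\max\{g,|\lambda_h-\lambda_j|\}^2}.$$
Then $\|\mathbf u_h\|_{(h)}=1/g$, and $\|G(z)\mathbf x\|\le4\|\mathbf x\|_{(h)}$ on $\mathcal C_h$. Let $\hat G(z)=(zI-\hat A)^{-1}$.

**PROPOSITION 3.5.** *With probability at least $1-\delta$, the conclusions of Proposition 3.4 hold together with the following. For all $h\le k$, all $i\in[m]$ and all $(\mathbf x,\mathbf y)\in\{(\mathbf u_h,\mathbf u_h),(\mathbf e_i,\mathbf u_h),(\mathbf u_h,\mathbf e_i)\}$, the average of $|\mathbf x^\top(\hat G-G)\mathbf y|$ over $\mathcal C_h$ is at most $136\,\tau\|\mathbf x\|_{(h)}\|\mathbf y\|_{(h)}$.*

*Proof.* Under Proposition 3.4, the series $\hat G-G=\sum_{n\ge1}G(NG)^n$ converges uniformly on $\mathcal C_h$. Let $I_n$ be the average over $\mathcal C_h$ of
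$$|\mathbf x^\top G(NG)^n\mathbf y|=|(G\mathbf x)^\top(NG)^{n-1}N(G\mathbf y)|.$$
Put $V=\|\mathbf x\|_{(h)}\|\mathbf y\|_{(h)}$.

For $n\le\nu$, let $p$ be the least even integer with $pn\ge\nu$, so that $pn\le3\nu$. Jensen's inequality, (5) and (6) give
$$\mathbb E[\mathbf 1_{\mathcal E}I_n^p]\le m(16\cdot8^{1-n}\tau V)^p.$$
So the probability that $\mathcal E$ holds and $I_n>128\cdot2^{-n}\tau V$ is at most $m4^{-np}\le m4^{-\nu}$. There are at most $3m^2$ triples $(h,\mathbf x,\mathbf y)$ and $\nu$ values of $n$. These failures have total probability at most $3m^3\nu4^{-\nu}\le3m^3e^{-\nu}\le3\delta/8$. Outside them, $\sum_{n\le\nu}I_n\le128\tau V$.

For $n>\nu$, use Proposition 3.4 and $\|N\|\le m\omega\le m^{3/2}\tau$. Since $2^\nu\ge4m^2$,
$$\sum_{n>\nu}I_n\le32\cdot2^{-\nu}m^{3/2}\tau V\le8\tau V.$$
The total failure probability is at most $3\delta/8+\delta/32+3\delta/8<\delta$. ∎

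**Putting it all Together.** We can now prove the main theorem.

**THEOREM 3.1.** *There is a universal constant $C$ with the following property. Fix any stream and timestep with $g>0$, and any $\alpha\ge0$. Let*
$$\eta=\frac{C\nu^3\,T}{(\ell-k)\sqrt m},$$
*and suppose that $\eta R\le1$. Then with probability at least $1-\delta$, Algorithm 1 satisfies, for every feature $i$,*
$$|\hat w_i-w_i|\le\eta\bigg(\frac{w_i^2}{g^2}+\phi^2\sum_{j>k}\frac{u_{j,i}^2}{(\lambda_k-\lambda_j)^2}\bigg)^{1/2}.\tag{7}$$
*In particular,*
$$\|\hat{\mathbf w}-\mathbf w\|_\infty\le\frac{\sqrt2\,\eta}{g}\,\phi\qquad\text{and}\qquad\|\hat{\mathbf w}-\mathbf w\|\le\eta R\,\|\mathbf w\|.$$

*Proof.* For $C\ge1600$ the hypothesis implies (3), apart from the exact case $T=0$. We work on the event of Proposition 3.5. Fix $h\le k$, write $\mathbf u=\mathbf u_h$, and let $P$ be the spectral projector of $\hat A$ for $\hat\lambda_h$.

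Apply (1) with $q=1$ to both $\hat A$ and $A$ on $\mathcal C_h$, whose radius is $g/4$. This gives
$$|\mathbf u^\top P\mathbf u-1|\le34\tau/g\le0.34$$
and
$$\max\big\{|\mathbf e_i^\top P\mathbf u-u_i|,\ |\mathbf u^\top P\mathbf e_i-u_i|\big\}\le34\tau\|\mathbf e_i\|_{(h)}.$$
Taking $q(z)=z-\lambda_h$ gives $|\hat\lambda_h-\lambda_h|\,|\mathbf u^\top P\mathbf u|\le8.5\tau$, so $|\hat\lambda_h-\lambda_h|\le13\tau$. By (2), $f(\hat\lambda_h)=(1+O(\tau/g))f(\lambda_h)$.

Since $P$ has rank one,
$$P_{ii}\cdot\mathbf u^\top P\mathbf u=(\mathbf e_i^\top P\mathbf u)(\mathbf u^\top P\mathbf e_i).$$
The geometric mean of two nonnegative numbers lies between them. Hence $\sqrt{|P_{ii}|\,\mathbf u^\top P\mathbf u}$ is within $34\tau\|\mathbf e_i\|_{(h)}$ of $|u_i|$. Using $|u_i|/g\le\|\mathbf e_i\|_{(h)}$, we conclude that
$$\Big|f(\hat\lambda_h)\sqrt{|P_{ii}|}-f(\lambda_h)|u_i|\Big|=O\big(\tau f(\lambda_h)\|\mathbf e_i\|_{(h)}\big).\tag{8}$$

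For $j\le k$, inequality (2) gives $f(\lambda_h)^2u_{j,i}^2\le(1+|\lambda_h-\lambda_j|/g)\,w_i^2$. Since $|\lambda_h-\lambda_j|\ge|h-j|g$, we also have
$$\sum_{j\le k}\frac{1+|\lambda_h-\lambda_j|/g}{\max\{g,|\lambda_h-\lambda_j|\}^2}\le\frac1{g^2}\Big(1+2\sum_{s=1}^k\big(s^{-2}+s^{-1}\big)\Big)=O(\nu/g^2).$$
Therefore, uniformly in $h$,
$$f(\lambda_h)^2\|\mathbf e_i\|_{(h)}^2\le O(\nu)\frac{w_i^2}{g^2}+\phi^2\sum_{j>k}\frac{u_{j,i}^2}{(\lambda_k-\lambda_j)^2}.$$
The error $|\hat w_i-w_i|$ is at most the maximum over $h$ of the left side of (8). This proves (7).

The $\ell_\infty$ bound follows from $w_i\le\phi$ and $\sum_ju_{j,i}^2=1$. The Euclidean bound follows by squaring (7), summing over $i$, and using $\phi\le\|\mathbf w\|$. ∎

**Remark.** Since $R\le\sqrt m/g$, the hypothesis holds whenever $\ell-k\ge C\nu^3T/g$. The hypothesis of [11, Theorem 3.1] demands at least $\ell=\Omega(\sqrt m\,kT/g)$. On the stream of Proposition 3.2 with $D=1$ and $\ell=\lceil\sqrt m\rceil$, the algorithm of [11] has relative Euclidean error at least $1/3$. There $R=O(1)$, so for large $m$ our error is $O(\nu^3/\sqrt m)$.

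The theorem also shows that two features are ranked correctly whenever their offline weights differ by more than $2\sqrt2\,\eta\phi/g$. Replacing $\delta$ by $\delta/t$ makes it hold simultaneously at any $t$ timesteps that satisfy its hypothesis.

### 3.4 Discussion on Space

Let $\mathcal S(\rho,\gamma)$ be the class of streams whose final matrix satisfies $T\le\rho\lambda_k$ and $g\ge\gamma\lambda_k>0$.

**COROLLARY 3.7.** *Let $\rho\ge1$ and $0<\epsilon\le1$. On $\mathcal S(\rho,\gamma)$, one pass achieves $\|\hat{\mathbf w}-\mathbf w\|\le\epsilon\|\mathbf w\|$ with probability at least $2/3$, storing*
$$O\Big(\min\Big\{m^2,\ mk+\frac\rho\epsilon\Big(m+\frac{\sqrt{m\rho}}\gamma\Big)\log^3m\Big\}\Big)\ \text{words}.$$

*Proof.* At most $2\rho$ tail eigenvalues exceed $\lambda_k/2$. Hence $R^2\le3\rho/g^2+4m/\lambda_k^2$, and
$$\eta R\le\frac{C\nu^3\rho}{\ell-k}\Big(2+\frac{\sqrt{3\rho/m}}\gamma\Big).$$
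Take $\delta=1/4$, and take the least $\ell$ for which the right side is at most $\epsilon$. Abort if $|\Omega|>2m\ell$. If this $\ell$ exceeds $m$, store $A$ instead. ∎

As in [11], we have used exact arithmetic. For streams of at most $n$ points with $\lambda_k\ge1$, stored words of $O(\log(mn/(\epsilon\gamma)))$ bits suffice. To see this, let $\xi$ be a sufficiently small inverse polynomial in $mn/(\epsilon\gamma)$.

First round the input points so that $A$ moves by at most $\xi$ in nuclear norm. By the Weyl and Davis–Kahan inequalities, $\mathbf w$ moves by $O(\sqrt k\,\phi\xi/g)$, and $\rho,\gamma$ change by at most constant factors. The counters $c_{ab}$ can now be stored exactly.

Next round $B$ after each batch, so that the accumulated change in $BB^\top$ has nuclear norm at most $\xi$. The proof of Lemma 3.1 then gives $\|E\|_F\le\sqrt\ell(T+\xi)/(\ell-k)+\xi$. Section 3.3.1 uses only this norm bound and the fact that $B$ is deterministic. It does not need the columns to have unit length.

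## 4. RELATED WORK

The weights we study come from [5, 11], and the deterministic part of our sketch comes from [9, 14, 15]. Sharan *et al.* [19] approximate other spectral scores from a sketch by applying perturbation theory to its spectral-norm error. For our problem, that route leads to the rate $\Delta/g$ of Section 3.2.

The components of the correction have clear precedents. Entry sampling for spectral computations goes back to Achlioptas and McSherry [1], and the randomized Hadamard transform to Ailon and Chazelle [2]. Swartworth and Woodruff [20] sample after such a rotation to estimate eigenvalues. Hutch++ [17] estimates a trace by adding a randomized residual estimate to a low-rank approximation.

The closest analytical work is that of Chen *et al.* [6] and Cheng *et al.* [7]; see also [3]. They show that asymmetric noise permits eigenvector estimation at gaps about $\sqrt m$ times smaller than classical theory requires. The main estimation theorem of [7] assumes an exactly low-rank signal, and it depends polynomially on the rank and condition number. It therefore does not give Theorem 3.1, where $A$ may have full rank and the top $k$ eigenvalues may be arbitrarily spread. The bias caused by symmetric noise with unequal variances is studied in [16].

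For streams in arbitrary order, Price and Xun [18] and Kacham and Woodruff [12] approximate the top eigenvector in nearly linear space when $\lambda_1/\lambda_2$ is at least polylogarithmic. Our gains are largest when this ratio is close to one. Recent gap-free results concern stochastic inputs [10] or regret [4], and they do not recover individual eigenvectors of an arbitrary stream.

The first two constructions in Section 5 adapt the communication arguments of [12, 18, 22] to feature weights. The third gives the gap-dependent term, which to our knowledge is new.

## 5. LOWER BOUND ANALYSIS

**THEOREM 5.1.** *There is a universal $\epsilon_0>0$ with the following property. Let $m\ge8$, $1\le k\le m/4$, $\rho\ge4$, $0<\gamma\le1/4$, $0<\epsilon\le\epsilon_0$ and $\alpha\ge0$. Consider one-pass randomized algorithms that succeed with probability at least $2/3$ on every stream in $\mathcal S(\rho,\gamma)$.*

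*(a) Achieving $\|\hat{\mathbf w}-\mathbf w\|\le\epsilon\|\mathbf w\|$ requires*
$$\Omega\Big(\min\Big\{m^2,\ mk+\frac\rho\epsilon\Big(m+\frac{\sqrt{m\rho}}\gamma\Big)\Big\}\Big)\ \text{bits}.$$

*(b) If $\epsilon\gamma\sqrt m\le\epsilon_0$, then achieving $\|\hat{\mathbf w}-\mathbf w\|_\infty\le\epsilon\phi$ requires $\Omega(\min\{m^2,\rho\sqrt m/(\epsilon\gamma)\})$ bits.*

*The hard streams have $\lambda_k\ge1$ and length polynomial in $m$, $1/\epsilon$, $1/\gamma$ and $1+\alpha$.*

Part (a) matches Corollary 3.7, and part (b) matches the entrywise rate of Theorem 3.1, both up to logarithmic factors. The rest of this section proves the theorem.

### 5.1 Setup

Let $K=1250/c_0$ and $\epsilon_0=1/(16K)$. Round $\gamma$ up to a power of two, which only shrinks the class of streams. Divide the coordinates into $m/4$ *index*, $m/2$ *data* and $m/4$ *spare* coordinates. Alice supplies the first part of the stream and sends the algorithm's state to Bob, who supplies the rest.

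**Encoding.** Take an integer $r\ge1$ and a power of two $b\ge1$ with $r\le2b\le m/4$. Let $\beta=4b/m$, and split the data coordinates into $1/\beta$ blocks of size $2b$.

For each block, Alice takes a $b\times b$ zero-one matrix, signs it as in Theorem 2.1(3), and multiplies it by $c_0/\sqrt b$. The result $M$ has norm at most one, so the matrix
$$\begin{pmatrix}M&(I-MM^\top)^{1/2}\\(I-M^\top M)^{1/2}&-M^\top\end{pmatrix}$$
is orthogonal. She keeps its first $r$ columns, multiplies them by $\sqrt\beta$, and stacks the blocks. This gives a matrix $Z$ with orthonormal columns $\mathbf z_1,\dots,\mathbf z_r$ supported on the data coordinates.

Call an entry of $Z$ *marked* if it comes from some $M$. Each marked entry has modulus $0$ or $2c_0/\sqrt m$, according to one freely chosen bit. Each of the first $\min\{r,b\}$ columns has $m/4$ marked entries, so there are at least $mr/8$ in all.

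Let $\mathbf e_1,\dots,\mathbf e_r$ be index coordinates. Alice inserts copies of the orthonormal vectors $\mathbf v_j=(\mathbf e_j+\mathbf z_j)/\sqrt2$. Let $\Pi=\sum_j\mathbf v_j\mathbf v_j^\top$.

**Decoding.** In each construction, the marked entries are partitioned into equal-sized groups, each lying in one column. To read a group $J$, Bob extends the stream so that three conditions hold, for an integer $n_0\ge1$ and a number $\theta$ known to him:

(i) The stream lies in $\mathcal S(\rho,\gamma)$, and $\lambda_k\in[n_0,2n_0]$.

(ii) For $h<k$, we have $\lambda_h\ge D:=\lceil k(2n_0+\alpha)^2/\epsilon^2\rceil$.

(iii) On the rows of $J$, $|u_{k,i}|$ is zero for a zero bit and at least $\theta$ for a one bit, where $\theta\sqrt{|J|}\ge27\epsilon$.

**LEMMA 5.2.** *Under (i)–(iii), an algorithm as in Theorem 5.1(a) uses $\Omega(mr)$ bits. If $|J|\le2$, so does an algorithm as in Theorem 5.1(b).*

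*Proof.* Write $f_k=f(\lambda_k)$, and let $|\mathbf u_k|$ be the entrywise modulus of $\mathbf u_k$. We have $f_k\ge1/(2n_0+\alpha)$, and $f(\lambda_h)\le D^{-1/2}$ for $h<k$. So $\phi=f_k$, and $\mathbf w$ is within Euclidean distance $\sqrt{k/D}\le\epsilon f_k$ of $f_k|\mathbf u_k|$. In either case of the lemma, a successful output restricted to $J$ is within Euclidean distance $3\epsilon f_k$ of $f_k|\mathbf u_k|$.

Let $f_-$ be the minimum of $f$ on $[n_0,2n_0]$. By (2), $f_k/\sqrt2\le f_-\le f_k$. Bob thresholds the output at $\theta f_-/2$. Each wrong bit contributes at least $\theta^2f_k^2/8$ to the squared error. So at most $72\epsilon^2/\theta^2\le|J|/10$ bits are wrong.

Now let Alice's bits be independent and uniform. Averaged over the bits, Bob's error probability is at most $1/3+(2/3)(1/10)=0.4$. Let $H_2$ be binary entropy. By the chain rule, Fano's inequality and concavity of $H_2$, the state carries at least $(1-H_2(0.4))\,mr/8$ bits of information, even given the algorithm's random string. ∎

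### 5.2 Dependence on the Rank

Suppose $k\ge2$, and take $r=k-1$, $2b=m/4$ and $n_0=1$. Alice inserts $hD$ copies of $\mathbf v_h$ for each $h\le r$. A group consists of the marked entries of a column $j$, and Bob inserts four copies of $\mathbf e_j$.

Put $x=jD/2$. The plane spanned by $\mathbf e_j$ and $\mathbf z_j$ is invariant under $A$, which acts on it as
$$\begin{pmatrix}x+4&x\\x&x\end{pmatrix}.$$
The eigenvalues $x+2\pm\sqrt{x^2+4}$ lie in $[jD+2,jD+3]$ and $[1,2]$. The other nonzero eigenvalues of $A$ are $hD$ for $h\ne j$. So $T=0$ and $g=\lambda_k\in[1,2]$.

The eigenvector $\mathbf u_k$ lies in this plane, and its coefficient on $\mathbf z_j$ has modulus at least $1/\sqrt2$. Thus (iii) holds with $\theta\sqrt{|J|}=c_0/\sqrt2$. Lemma 5.2 gives $\Omega(mk)$ bits.

### 5.3 Dependence on the Accuracy

In the remaining two constructions we specify a matrix $A_0$ on the index and data coordinates. It is a nonnegative rational combination of outer products of unit vectors. Its top eigenvalue lies in $[1,2]$. Its other eigenvalues are at most $1-\gamma$ and sum to at most $\rho$.

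To obtain a stream, multiply the coefficients by a common denominator $n_0$. Then add $k-1$ spare coordinate vectors with multiplicities $D,2D,\dots,(k-1)D$. Conditions (i) and (ii) hold, and $\mathbf u_k$ is the top eigenvector of $A_0$. The denominators below are polynomial in $m$, $1/\epsilon$ and $1/\gamma$.

Let $d\in[K\epsilon,2K\epsilon]$ be a power of two. Let $r$ be the largest power of two satisfying
$$r\le\min\{m/4,\ \rho/(2d)\},\tag{9}$$
and let $2b=r$. A group again consists of the marked entries of a column $j$. Alice supplies $d\Pi$, and Bob completes it to $A_0=d\Pi+\mathbf e_j\mathbf e_j^\top$.

The top eigenvalue lies in $[1,1+d]$. The others are at most $d$ and sum to at most $dr\le\rho$. The top eigenvector is $\cos\vartheta\,\mathbf e_j+\sin\vartheta\,\mathbf z_j$ with $\tan2\vartheta=d$, so $\sin\vartheta\ge d/4$. Thus (iii) holds with $\theta\sqrt{|J|}=c_0d/4$.

Lemma 5.2 gives $\Omega(\min\{m^2,m\rho/\epsilon\})$ bits. This also covers the term $mk$ when $k=1$.

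### 5.4 Dependence on the Gap

Here Bob uses a cluster of eigenvalues just below the top one to amplify a few entries of $Z$ by a factor of order $1/\gamma$. Alice's matrix can have norm much larger than $\gamma$, so we solve the eigenvalue problem exactly.

Take a power of two $s$ with $2\le s\le\min\{\rho/2,m/4\}$. Take a power of two $d$ with
$$K\epsilon\gamma\sqrt{m/s}\le d\le2K\epsilon\gamma\sqrt{m/s},$$
and suppose for now that $d\le1/4$. Choose $r$ by (9), and let $2b=\max\{r,s\}$.

We define sets $S$ of $s$ data rows. If $s\ge r$, they are the blocks. If $s<r$, we split the $b$ marked rows of each block into sets of size $s$. A group $J$ consists of the marked entries in one set $S$ and one column $j\le\min\{r,b\}$, so $s/2\le|J|\le s$.

Let $Z_S$ be the restriction of $Z$ to the rows in $S$, and let $\mathbf z$ be its $j$th column. If $s\ge r$, then $Z_S^\top Z_S=\beta I$. If $s<r$, then $Z_SZ_S^\top=\beta I$. In both cases,
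$$Z_SZ_S^\top\preceq\beta I,\qquad Z_SZ_S^\top\mathbf z=\beta\mathbf z,\qquad\|\mathbf z\|^2\le4s/m.\tag{10}$$

For $\mu>d$ and $x\in[0,1]$, define
$$\chi(\mu)=\frac d{2\mu(\mu-d)},\qquad\psi_x(\mu)=\frac1\mu+x\chi(\mu).$$
The function $\psi_x$ is a convex combination of $1/\mu$ and $1/(\mu-d)$. Hence $-\psi_x'\in[1/4,4]$ on $[3/4,2]$. We have $(\mu I-d\Pi)^{-1}=\mu^{-1}I+2\chi(\mu)\Pi$, and the submatrix of this inverse on $\{j\}\cup S$ is
$$\frac1\mu I+\chi(\mu)\begin{pmatrix}1&\mathbf z^\top\\\mathbf z&Z_SZ_S^\top\end{pmatrix}.\tag{11}$$

Let $P_S$ be the coordinate projection onto $S$. Alice supplies $d\Pi$, and Bob completes it to
$$A_0=d\Pi+a_1\mathbf e_j\mathbf e_j^\top+a_2P_S,\qquad a_1=\frac1{\psi_1(1)},\quad a_2=\frac1{\psi_\beta(1-\gamma)}.$$
The coefficients $a_1,a_2\in(0,1]$ do not depend on Alice's bits.

**The spectrum.** By (11), the matrix $d\Pi+a_1\mathbf e_j\mathbf e_j^\top$ fixes the vector $(I-d\Pi)^{-1}\mathbf e_j$. So the top eigenvalue $\mu$ of $A_0$ lies in $[1,1+d]$.

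By (10) and (11), $a_2P_S((1-\gamma)I-d\Pi)^{-1}P_S\preceq I$. This is equivalent to $d\Pi+a_2P_S\preceq(1-\gamma)I$. By rank-one interlacing, the other eigenvalues of $A_0$ are at most $1-\gamma$. Their sum is at most $dr+s\le\rho$.

**The top eigenvector.** Let $\mathbf u$ be the top unit eigenvector, and put $y_0=a_1u_j$ and $\mathbf y=a_2P_S\mathbf u$. Then
$$\mathbf u=(\mu I-d\Pi)^{-1}(y_0\mathbf e_j+\mathbf y).\tag{12}$$
Write $\chi=\chi(\mu)\in[d/4,d]$ and $\zeta=\psi_\beta(1-\gamma)-\psi_\beta(\mu)>0$. The rows of (12) in $S$ read
$$\big((a_2^{-1}-\mu^{-1})I-\chi Z_SZ_S^\top\big)\mathbf y=\chi y_0\mathbf z.$$
By (10), the matrix on the left is at least $\zeta I$ and maps $\mathbf z$ to $\zeta\mathbf z$. Hence $\mathbf y=\chi y_0\mathbf z/\zeta$, and in particular $y_0\neq0$. Row $j$ of (12) now gives
$$(\psi_1(1)-\psi_1(\mu))\,\zeta=\chi^2\|\mathbf z\|^2.$$
The left side is at least $(\mu-1)^2/16$. On the right, $\chi\|\mathbf z\|\le4K\epsilon\gamma\le\gamma/4$. It follows that $\mu-1\le\gamma$, so $\zeta\in[\gamma/4,8\gamma]$ and $\|\mathbf y\|\le|y_0|$.

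Taking norms in (12) gives $1\le\frac43\sqrt2\,|y_0|$, so $|y_0|\ge1/2$. The restriction of $\mathbf u$ to $S$ is therefore $\mathbf z$ times a scalar of modulus
$$\frac{\chi|y_0|}{a_2\zeta}\ge\frac d{64\gamma}.$$
Condition (iii) holds with $\theta=c_0d/(32\gamma\sqrt m)$, because $\theta\sqrt{s/2}\ge c_0K\epsilon/(32\sqrt2)\ge27\epsilon$. Lemma 5.2 gives a lower bound of
$$\Omega\big(\min\{m^2,\ \rho\sqrt{ms}/(\epsilon\gamma)\}\big)\ \text{bits}.\tag{13}$$

**Putting it all Together.** For part (a), Sections 5.2 and 5.3 suffice if $\rho\ge m/2$ or $\gamma\ge\sqrt{\rho/m}$. Otherwise, let $s$ be the largest power of two that is at most $\rho/2$. Then $d\le4K\epsilon\le1/4$, and (13) supplies the remaining term.

For part (b), take $s=2$, so that $|J|\le2$. The hypothesis $\epsilon\gamma\sqrt m\le\epsilon_0$ ensures $d\le1/4$, even after $\gamma$ has been rounded up. Then (13) is the claimed bound. ∎

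## 6. CONCLUSION

We corrected a Frequent Directions sketch with a small random sample of its residual. In the same order of space, this lowers the worst-case error in each feature weight by a factor $\sqrt m$, up to logarithms. Together with the lower bound, it determines the one-pass space complexity of the weights in the dimension, rank, tail energy, gap and accuracy, up to logarithmic factors. We have not optimized these factors or the constants, and we have not evaluated the algorithm experimentally.
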